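# Computing von Neumann graph entropy beyond the Monte Carlo rate via local quadratic approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic approximations of Choi, He, Hu and Shi estimate the von Neumann graph entropy (VNGE) quickly, but their error can be of order $\ln n$. We give a randomized algorithm that estimates the VNGE of any undirected graph with $n$ vertices, $m$ edges and positive weights to additive error $\varepsilon$ in
$$\widetilde O\big(m+\min\{(m/\varepsilon)^{2/3},\ \sqrt n/\varepsilon\}\big)$$
exact arithmetic operations. In particular, nearly linear time suffices for error $\sqrt n/m$. We also compute, deterministically in time $\widetilde O(m/\varepsilon)$, lower and upper bounds that differ by $\varepsilon$. A reduction shows that an exponent below $1/2$ in place of $2/3$ would speed up triangle counting in graphs of polynomially large degree beyond the enumeration of paths of length two.

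## 1. Introduction

Comparing large networks calls for numerical summaries that do not depend on a generative model. The entropy of the Laplacian spectrum, introduced by Braunstein, Ghosh and Severini [1], is one such summary. De Domenico et al. [2], for example, used it to decide which layers of a multilayer network can be merged. Such applications subtract the entropies of similar graphs, so they need a small additive error as well as a short running time.

### 1.1. Von Neumann entropy

Let $\rho$ be a density matrix, that is, a positive semidefinite matrix of trace one, with eigenvalues $\lambda_1,\dots,\lambda_n$. Its *von Neumann entropy* is
$$H(\rho)=-\sum_i\lambda_i\ln\lambda_i\in[0,\ln n],\qquad 0\ln0=0 .$$

### 1.2. Von Neumann graph entropy

Let $G=(V,E,W)$ be a simple undirected graph with $n$ vertices, $m\ge1$ edges and positive edge weights. Put $d_v=\sum_wW_{vw}$, and let $\deg v$ be the number of neighbours of $v$. The Laplacian is $L=\operatorname{diag}(d)-W$, and the VNGE is $H(G)=H(L/\operatorname{tr}L)$.

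Chen et al. [3] approximated $H(G)$ by a quantity called FINGER, which depends on the purity $\sum_i\lambda_i^2$ and the largest eigenvalue. Choi, He, Hu and Shi [4] introduced further approximations of this kind, including Modified Taylor and Radial Projection. Their Theorems 1 and 2 place $H(G)$ between FINGER and Modified Taylor, and they ask for further error bounds.

The errors can be large. For a star, FINGER is at most $\ln2$, while $H=\frac12\ln n+O(1)$. For three disjoint edges of weights $2,1,1$ and $n-6$ isolated vertices, $H=\frac32\ln2$, while Modified Taylor is $\frac14\ln n+O(1)$ and Radial Projection is $(1-\sqrt{3/8})\ln n+O(1)$.

Liu, Fu and Wang [5] later proved that the entropy of the degree sequence is within one nat of $H(G)$ for unweighted graphs. Higher accuracy has been obtained by trace estimation, Krylov methods and quadrature [6, 7, 8, 9]. Combining quadrature with Hutch++ [10] and a fast Laplacian solver [11] takes randomized time $\widetilde O(m/\varepsilon)$. Sampling random walks, as Cohen-Steiner et al. [12] do for spectral moments, leads to the Monte Carlo rate $\varepsilon^{-2}$.

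Our main result, Theorem 2, achieves additive error $\varepsilon$ in randomized time
$$\widetilde O\big(m+\min\{(m/\varepsilon)^{2/3},\ \sqrt n/\varepsilon\}\big).\tag{1}$$
It needs no assumption on degrees, weight ratios, connectivity or spectral gap. Theorem 1 gives a deterministic counterpart of the two inequalities in [4], with a gap of $\varepsilon$, in time $\widetilde O(m/\varepsilon)$.

The method draws on several earlier ideas:

- The integral representation of the entropy is used in [8, 9].
- Theorem 1 uses the push operation of Andersen, Chung and Lang [13].
- Correcting a local computation by random walks is the principle of bidirectional PageRank estimation [14]. Linear solves on principal submatrices also occur in local PageRank computation [15].
- Random forests were used to estimate the trace and diagonal of the resolvent in [16, 17]. We use them only to locate its large entries.

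The new point is a bound on the variance and cost of the correction that is uniform over all shifts of the resolvent and all weights.

The nearest results for another spectral sum concern spanning tree counting. Liu, Peng and Yang [18] approximate a Laplacian log-determinant to error $\gamma$ in time $\widetilde O(m^{3/2}/\gamma)$ for polynomially bounded weights. Li and Yang [19] reach about $m+n^{3/2}$ at constant accuracy. In a nearly regular graph, $\gamma$ corresponds to $\varepsilon\approx\gamma/n$, so our term $\sqrt n/\varepsilon$ parallels the latter result. However, substituting these algorithms into
$$H(\rho)=\int_0^\infty\big[\ln\det(I+\rho/t)-\ln(1+1/t)\big]\,dt$$
does not give (1). That calls for $\gamma\approx\varepsilon/t$ for all $t$ up to the largest eigenvalue, which may be of order one.

## 2. Local Quadratic Approximations

Deleting isolated vertices and rescaling the weights do not change $H(G)$. We therefore assume
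$$2\le n\le 2m,\qquad \sum_vd_v=1,$$
so that $L$ is itself a density matrix. Throughout, $0<\varepsilon\le1$, and $\widetilde O$ hides a fixed power of $\log(2n/\varepsilon)$. Time counts exact real operations, including elementary functions and uniform random numbers. Table lookups and sampling from stored distributions take logarithmic time.

For $t>0$ define
$$M=I+L/t,\qquad K=M^{-1},\qquad F(t)=t\operatorname{tr}K .$$
A small number of values of $F$ determine the entropy to the required accuracy. Set
$$\Lambda=\lceil\ln(8n/\varepsilon)\rceil,\qquad t_j=e^{j/\Lambda},\qquad \delta=\frac{\varepsilon}{6\Lambda}.$$

**Lemma 1.** *The number*
$$\frac1\Lambda\sum_{|j|\le\Lambda^2}\Big(nt_j-\frac{t_j}{1+t_j}-F(t_j)\Big)\tag{2}$$
*is within $\varepsilon/4$ of $H(G)$. Changing each $F(t_j)$ by at most $\delta$ changes (2) by at most $\varepsilon/2$.*

*Proof.* Since $\sum_i\lambda_i=1$,
$$\Psi(t):=nt-\frac t{1+t}-F(t)=\sum_i\frac{t\lambda_i(1-\lambda_i)}{(\lambda_i+t)(1+t)} .$$
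Hence $0\le\Psi(t)\le\min\{nt,1/t\}$. Partial fractions show that $\psi(y)=\Psi(e^y)$ has integral $H(G)$ over $\mathbb R$.

We use the trapezoidal rule bound [20, Theorem 5.1]. Suppose that a function is analytic in $|\operatorname{Im}y|<a$, tends to zero uniformly there as $|y|\to\infty$, and has absolute integral at most $A$ on each horizontal line. Then the infinite trapezoidal rule with step $1/\Lambda$ has error at most $2A/(e^{2\pi a\Lambda}-1)$.

If $\operatorname{Re}z>0$ and $\lambda\ge0$, then $|\lambda+z|\ge(\lambda+|z|)/\sqrt2$. Thus $|\psi(y+ib)|\le2\psi(y)$ for real $y$ and $|b|<\pi/2$. We may take $a=\pi/2$ and $A=2\ln n$, which gives error at most
$$\frac{4\ln n}{e^{\pi^2\Lambda}-1}\le\frac\varepsilon{16}.$$
The omitted terms with $j<-\Lambda^2$ contribute at most $ne^{-\Lambda}\le\varepsilon/8$. Those with $j>\Lambda^2$ contribute at most $e^{-\Lambda}\le\varepsilon/16$. This proves the first claim. The second follows from $(2\Lambda^2+1)/\Lambda\le3\Lambda$. ∎

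From now on, fix $t\in[e^{-\Lambda},e^\Lambda]$ and put
$$c_u=\frac t{d_u+t},\qquad P(u,w)=\frac{W_{uw}}{d_u+t},\qquad C=\operatorname{diag}(c),\qquad \Gamma=\sum_{k\ge0}P^k .$$
The *killed walk* moves from $u$ to $w$ with probability $P(u,w)$ and stops at $u$ with probability $c_u$.

**Lemma 2.** *We have $M=C^{-1}(I-P)$ and $K=\Gamma C$. The matrix $K$ is symmetric and entrywise nonnegative, its rows sum to one, and $K(u,u)\ge c_u$. The killed walk from $v$ stops at $u$ with probability $K(v,u)$.*

*Proof.* The first identity is checked entrywise. The rows of $P$ sum to $1-c_u<1$, so $\Gamma=(I-P)^{-1}$ and $K=\Gamma C\ge C$ entrywise. The matrix $M$ is symmetric and $M\mathbf1=\mathbf1$, so the same holds for $K$. The stopping probability is $\sum_kP^k(v,u)c_u=K(v,u)$. ∎

### 2.1. Push bounds $H^\pm$

We begin with deterministic bounds on both sides.

**Theorem 1.** *A deterministic algorithm computes, in time $O(m\Lambda^3/\varepsilon)$, numbers $H^-$ and $H^+$ such that*
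$$H^-\le H(G)\le H^+,\qquad H^+-H^-=\varepsilon .$$

*Proof.* For each source $v$, start with $p_v=0$ and $r_v=e_v$, the coordinate vector. A *push at $u$* adds $c_ur_v(u)$ to $p_v(u)$, adds $P(u,w)r_v(u)$ to each $r_v(w)$, and then sets $r_v(u)=0$. It costs $O(\deg u)$. Since $c_uMe_u=e_u-\sum_wP(u,w)e_w$, pushes preserve
$$Ke_v=p_v+Kr_v,\qquad p_v,r_v\ge0 .$$

Let $\theta=\delta/2$. Push as long as some $u$ has $c_ur_v(u)>\theta$, keeping such vertices in a list. Then make one final push at $v$.

Every push other than the final one raises $p_v(u)$ by more than $\theta$. Moreover,
$$\sum_vp_v(u)\le\sum_vK(u,v)=1 .$$
Over all sources, there are therefore at most $1/\theta$ such pushes at $u$. The total cost is $O(m/\theta)$.

The final push adds at most $\theta W_{vu}/t\le\theta/c_u$ to $r_v(u)$. At the end, $r_v(v)=0$ and $r_v(u)\le2\theta/c_u$. By Lemma 2,
$$0\le F(t)-t\sum_vp_v(v)=t\sum_u\sum_{v\ne u}K(v,u)r_v(u)\le2\theta t\sum_u\frac{1-c_u}{c_u}=2\theta\sum_ud_u=\delta .$$

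Run this procedure at all $O(\Lambda^2)$ nodes, and let $H_0$ be the value of (2) with $t\sum_vp_v(v)$ in place of $F(t)$. By Lemma 1, we may take $H^-=H_0-3\varepsilon/4$ and $H^+=H_0+\varepsilon/4$. ∎

### 2.2. Local Quadratic-$Q$

Each diagonal entry of $K$ is the maximum of a quadratic function:
$$K(v,v)=\max_x\big(2x(v)-x^{\mathsf T}Mx\big).$$
We approximate it by restricting $x$ to a small set $S_v$.

Let $0<\theta\le1$. A family $(S_v)_{v\in V}$ of vertex sets is *$\theta$-sparse* if
$$v\in S_v,\qquad u\in S_v\iff v\in S_u,\qquad |S_v|\le3/\theta .$$
It is *$\theta$-complete* if $K(u,v)\le\theta$ whenever $u\notin S_v$.

To find such a family we use a theorem of Anari, Liu and Vuong [21, Corollary 6]. In a connected graph with $n'$ vertices, $m'$ edges and positive weights, one can draw $\ell$ independent spanning trees in time $\widetilde O(m'+\ell n')$. Their law is within any prescribed inverse polynomial total variation distance of the law proportional to the product of the edge weights.

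**Lemma 3.** *In time $\widetilde O(m+n/\theta)$ one can construct a family that is always $\theta$-sparse and is $\theta$-complete with probability at least $9/10$.*

*Proof.* If $\theta\le1/n$, take $S_v=V$. Otherwise, add a vertex $*$ joined to every vertex by an edge of weight $t$. In a spanning tree of the new graph, call the last vertex before $*$ on the path from $v$ to $*$ the *root* of $v$.

For an exact weighted random tree, this path has the law of the loop erasure of a random walk from $v$ stopped at $*$, by Wilson's theorem [22]. Loop erasure preserves the last edge. By Lemma 2, the root of $v$ is therefore $u$ with probability $K(v,u)$.

Draw $\ell=\lceil8\theta^{-1}\ln(20n^2)\rceil$ trees, and find all roots in time $O(n)$ per tree. Since $\ell$ is polynomial in $n$, the joint law of the trees can be made within $1/20$ of that of exact independent samples.

Put $v$ in $S_v$. For $u\ne v$, put $u$ in $S_v$ if $u$ is the root of $v$ in at least $\ell\theta/2$ trees and $v$ is the root of $u$ in at least $\ell\theta/2$ trees. This relation is symmetric, and $|S_v|\le1+2/\theta\le3/\theta$.

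Suppose that $K(u,v)=K(v,u)>\theta$. For exact samples, Chernoff's inequality shows that each of the two counts is too small with probability at most $e^{-\ell\theta/8}\le1/(20n^2)$. A union bound over ordered pairs, together with the sampling error, finishes the proof. ∎

Fix a $\theta$-sparse family, and write $M[S]$ for a principal submatrix. The restricted maximizer $x_v$ equals $M[S_v]^{-1}e_v$ on $S_v$ and zero elsewhere. The restricted maximum is $x_v(v)$. Define the *Local Quadratic approximation* by
$$Q=t\sum_vx_v(v).$$
To describe its error, put
$$\varphi_v=Ke_v-x_v,\qquad g_v(u)=\mathbf 1_{\{u\notin S_v\}}\,(Px_v)(u).$$

**Lemma 4.** *For every vertex $v$:*

1. *$M[S_v]^{-1}$ is entrywise nonnegative with row sums at most one. In particular, $x_v\ge0$ and $\|x_v\|_1\le1$.*
2. *$\varphi_v=\Gamma g_v\ge g_v\ge0$ and $\varphi_v(v)=(P\varphi_v)(v)$.*
3. *If the family is $\theta$-complete, then $\varphi_v\le\theta$ everywhere, and $0\le F(t)-Q\le\theta$.*

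*Proof.* (1) The symmetric matrix $M[S]^{-1}=\sum_kP[S]^kC[S]$ lies entrywise between $0$ and $K[S]$.

(2) We have $(I-P)Ke_v=c_ve_v$. The vector $(I-P)x_v$ equals $c_ve_v$ on $S_v$ and $-Px_v$ outside $S_v$. Subtracting gives $(I-P)\varphi_v=g_v$. Both claims follow, the second because $g_v(v)=0$.

(3) For $u\in S_v$,
$$\varphi_v(u)=(P\varphi_v)(u)\le(1-c_u)\max\varphi_v .$$
A positive maximum is therefore attained outside $S_v$, where $\varphi_v(u)=K(u,v)\le\theta$. Consequently,
$$0\le F(t)-Q=t\sum_v\varphi_v(v)\le\theta\sum_vt(1-c_v)=\theta\sum_vc_vd_v\le\theta .\qquad∎$$

The local systems are solved with the algorithm of Spielman and Teng [11]. Its input is a positive definite, symmetric, diagonally dominant matrix $A$ with $q$ nonzero entries, a vector $b$, and $0<\xi<1$. In time $O(q\log^{O(1)}(2q)\log(2/\xi))$, with probability at least $1/2$, it returns $z$ such that
$$\|z-A^{-1}b\|_A\le\xi\|A^{-1}b\|_A,\qquad\text{where }\|x\|_A^2=x^{\mathsf T}Ax .$$
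Set
$$\eta=\frac{\delta}{2(nt+1)},\qquad B=\min\{m/\theta,\ n/\theta^2\}.$$
Since $n\le 2m$ and $\theta\le1$, we have $n/\theta\le2B$.

**Lemma 5.** *In expected time $\widetilde O(m+B)$ one can compute, for all $v$:*

1. *a vector $y_v$ supported on $S_v$ with $0\le y_v\le x_v\le y_v+\eta\mathbf1$;*
2. *a table of the nonzero values of $h_v(u)=\sum_{w:\,P(u,w)>\theta}P(u,w)y_v(w)$.*

*Proof.* (1) Assemble $A=M[S_v]$ either by testing all pairs in $S_v$ or by scanning the adjacency lists of its members, whichever is cheaper. Sparsity gives
$$\sum_v|S_v|^2\le\frac{9n}{\theta^2},\qquad \sum_v\sum_{w\in S_v}\deg w=\sum_w|S_w|\deg w\le\frac{6m}\theta .$$
So the matrices have $O(B)$ nonzero entries in total, and they are assembled in time $\widetilde O(m+B)$.

We have $\|A\|\le1+1/t$ and $\|x_v\|_A^2=x_v(v)\le1$. Run the solver with $b=e_v$ and $\xi=\eta/(2\sqrt{1+1/t})$, for which $\log(1/\xi)=O(\Lambda)$. A successful run satisfies $\|Az-e_v\|_\infty\le\eta/2$. Repeat until this test is passed. Lemma 4(1) then gives $\|z-x_v\|_\infty\le\eta/2$, so we may take $y_v=\max\{z-\eta/2,0\}$ entrywise on $S_v$.

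(2) There are at most $\min\{2m,n/\theta\}$ ordered pairs $(u,w)$ with $P(u,w)>\theta$. Such a pair contributes to $h_v$ only if $v\in S_w$, which happens for at most $3/\theta$ vertices $v$. Thus there are $O(B)$ contributions in all. ∎

### 2.3. Corrected Quadratic-$\widehat Q$

The error $F(t)-Q$ can be estimated by walks of constant average length. One *trial* produces a number $Y$ as follows.

1. Choose $v$ with probability $d_v$. With probability $1-c_v$, return $Y=0$. Otherwise choose $X_0=w$ with probability $W_{vw}/d_v$.
2. Run the killed walk $X_0,X_1,\dots$ until it stops.
3. Give each visit $X_k=u$, including the first and the last, a score $Z_k$. If $u\in S_v$, the score is zero. Otherwise draw a fresh vertex $w'$ with probability $y_v(w')$, and set
$$Z_k=h_v(u)+P(u,w')\,\mathbf 1_{\{P(u,w')\le\theta\}} .$$
With the remaining probability $1-\|y_v\|_1$, no vertex is drawn and $Z_k=h_v(u)$.
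4. Return $Y=\sum_kZ_k$.

Each visit takes time $O(\log n)$. The random choice of $w'$ avoids scanning all edges that leave $S_v$, which would be too costly in a dense graph. Write $\widetilde Q=t\sum_vy_v(v)$.

**Lemma 6.** *With the family and the vectors $y_v$ fixed:*

1. *the expected number of visits in a trial is exactly one;*
2. *$0\le F(t)-\widetilde Q-\mathbb EY\le\delta/2$;*
3. *if the family is $\theta$-complete, then $\mathbb EY^2\le4\theta^2$.*

*Proof.* (1) The trial chooses $v$ and starts a walk at $w$ with probability $c_vW_{vw}=tP(v,w)$. Lemma 2 gives $\mathbf1^{\mathsf T}\Gamma=\mathbf1^{\mathsf T}C^{-1}$. The expected number of visits is therefore
$$t\,\mathbf1^{\mathsf T}P\Gamma\mathbf1=t\,\mathbf1^{\mathsf T}(\Gamma-I)\mathbf1=t\sum_u\Big(\frac1{c_u}-1\Big)=\sum_ud_u=1 .$$

(2) Given $v$ and the walk, a visit to $u$ has mean score $\mathbf 1_{\{u\notin S_v\}}(Py_v)(u)$. This lies between $g_v(u)-\eta$ and $g_v(u)$. By Lemma 4(2),
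$$\mathbb E\sum_kg_v(X_k)=t\sum_v(P\Gamma g_v)(v)=t\sum_v\varphi_v(v)=F(t)-Q .$$
Part (1) now gives
$$0\le F(t)-Q-\mathbb EY\le\eta.\tag{3}$$
Also $0\le Q-\widetilde Q\le nt\eta$. Adding these inequalities proves the claim, since $(nt+1)\eta=\delta/2$.

(3) For $u\notin S_v$, Lemma 4 gives $h_v(u)\le g_v(u)\le\theta$. Hence $0\le Z_k\le2\theta$. Given the history up to and including the score $Z_k$, the expected sum of the later scores is at most
$$(P\Gamma g_v)(X_k)=(P\varphi_v)(X_k)\le\theta .$$
Expanding the square, as in Kac's moment formula, we obtain
$$\mathbb EY^2=\mathbb E\sum_kZ_k\Big(Z_k+2\sum_{i>k}Z_i\Big)\le4\theta\,\mathbb EY\le4\theta^2 .$$
The last step uses (3) and Lemma 4(3). ∎

The *Corrected Quadratic approximation* is
$$\widehat Q=\widetilde Q+\frac1N\sum_{i=1}^NY_i,\qquad N=\lceil160\,\theta^2/\delta^2\rceil,$$
where $Y_1,\dots,Y_N$ are independent trials. It remains to balance the cost of the local systems against the cost of the trials.

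**Theorem 2.** *Let $G$ be an undirected graph with $n$ non-isolated vertices, $m\ge1$ edges and arbitrary positive weights. Let $0<\varepsilon\le1$ and $0<p<1$. A randomized algorithm returns a number within $\varepsilon$ of $H(G)$, with probability at least $1-p$, in time*
$$\widetilde O\Big(\big(m+\min\{(m/\varepsilon)^{2/3},\ \sqrt n/\varepsilon\}\big)\log(2/p)\Big).$$

*Proof.* Choose
$$\theta=\min\{1,\ (m\delta^2)^{1/3},\ (n\delta^2)^{1/4}\},$$
and consider one node $t$. The family from Lemma 3 is $\theta$-complete with probability at least $9/10$. In that case, Lemma 6(3) and Chebyshev's inequality show that the sample mean differs from $\mathbb EY$ by more than $\delta/2$ with probability at most $16\theta^2/(N\delta^2)\le1/10$. By Lemma 6(2),
$$\Pr\big(|\widehat Q-F(t)|\le\delta\big)\ge4/5 .$$

By Lemmas 3, 5 and 6(1), the expected time is $\widetilde O(m+B+\theta^2/\delta^2)$. If $\theta=1$, then $B\le m$. Otherwise one of $m/\theta$ and $n/\theta^2$ equals $\theta^2/\delta^2$, so $B\le\theta^2/\delta^2$. In all cases,
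$$\theta^2/\delta^2\le\min\{(m/\delta)^{2/3},\ \sqrt n/\delta\}.$$
Since $\delta=\varepsilon/(6\Lambda)$, the expected time is bounded by (1).

Stop a run, and output zero, once it exceeds twenty times this bound. By Markov's inequality, the run still succeeds with probability at least $3/4$. At each node take the median of $O(\log(\Lambda/p))$ independent runs. With probability at least $1-p$, all $2\Lambda^2+1$ medians are within $\delta$ of the values $F(t_j)$. Substitute them into (2) and apply Lemma 1. ∎

## 3. Time Comparison

The table omits logarithmic factors. The second row is the special case $\theta=1$, $S_v=\{v\}$ of Section 2.3.

| Method | Time for error $\varepsilon$ | $m=O(n)$, $\varepsilon=1/n$ | Error in nearly linear time |
|---|---|---|---|
| Hutch++ with fast solves | $m/\varepsilon$ | $n^2$ | $1/\mathrm{polylog}\,n$ |
| Random walks alone | $m+\varepsilon^{-2}$ | $n^2$ | $1/\sqrt m$ |
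| Theorem 1 (deterministic) | $m/\varepsilon$ | $n^2$ | $1/\mathrm{polylog}\,n$ |
| Theorem 2 | $m+\min\{(m/\varepsilon)^{2/3},\sqrt n/\varepsilon\}$ | $n^{4/3}$ | $\sqrt n/m$ |

For dense graphs, Theorem 2 gives error $n^{-3/2}$ in nearly the time needed to read the input.

We next show what a smaller exponent would imply. Reductions from triangle detection to spectral sums are due to Musco et al. [23] and were sharpened in [24]. The version below uses polynomial interpolation and loses only logarithmic factors in the accuracy.

**Theorem 3.** *Suppose that, for some constant $\beta>0$, the VNGE of every weighted graph can be estimated to any error $\varepsilon$, with probability $2/3$, in time $\widetilde O(m+(m/\varepsilon)^\beta)$. Fix an integer $k\ge2$. Let $G$ be an unweighted graph with $n$ vertices, maximum degree $\Delta\ge1$ and unscaled Laplacian $L_0$. For $1\le\alpha\le n\Delta^k$, one can estimate $\operatorname{tr}L_0^k$ to additive error $\alpha$, with probability $2/3$, in time*
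$$\widetilde O\big(n\Delta+(n^2\Delta^{k+1}/\alpha)^\beta\big).$$
*The hidden factors may depend on $k$ and $\beta$.*

*Proof.* Let $\mu_i\in[0,1]$ be the eigenvalues of $L_0/(2\Delta)$, and put
$$f(s)=\sum_i(1+s\mu_i)\ln(1+s\mu_i).$$
Then $f^{(k)}(0)=(-1)^k(k-2)!\,(2\Delta)^{-k}\operatorname{tr}L_0^k$.

For $0<s\le1$, form $G_s$ from two copies of $G$ with edge weights $s/(2\Delta)$, joining corresponding vertices by edges of weight $1/2$. It has $O(n\Delta)$ edges. Its Laplacian eigenvalues are $s\mu_i$ and $1+s\mu_i$.

A Laplacian with trace $\tau$, eigenvalues $\nu_i$ and entropy $H$ satisfies $\sum_i\nu_i\ln\nu_i=\tau\ln\tau-\tau H$. Apply this to $G_s$, whose trace is at most $3n$, and to one weighted copy of $G$, whose trace is at most $n$. Estimates of $H(G_s)$ and $H(G)$ with error $\varepsilon$ then give $f(s)$ with error at most $4n\varepsilon$.

On the disc $|s-\frac12|\le1$ we have $\operatorname{Re}(1+s\mu_i)\ge\frac12$, so $f$ is analytic and of size $O(n)$ there. Choose an integer $q\ge2$ with $q=O(\log(2/\varepsilon))$ and $(3/4)^q\le\varepsilon$. The Taylor polynomial $T$ of degree $q$ at $\frac12$ is within $O(n\varepsilon)$ of $f$ on $|s-\frac12|\le\frac34$. Cauchy's estimate gives $|T^{(k)}(0)-f^{(k)}(0)|=O(n\varepsilon)$.

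Let $\widetilde T$ interpolate the estimated values of $f$ at the $q+1$ Chebyshev nodes in $(0,1)$. Their Lebesgue constant is $O(\log q)$, so $|\widetilde T-T|=O(n\varepsilon\log q)$ on $[0,1]$. By Markov's polynomial inequality, each differentiation multiplies this bound by at most $2q^2$. Thus $\widetilde T^{(k)}(0)$ determines $\operatorname{tr}L_0^k$ with error $O(n\Delta^k\varepsilon q^{2k+1})$.

Take $\varepsilon=\alpha/(A_kn\Delta^k\ln^{2k+1}(2n))$ with a sufficiently large constant $A_k$. Only $O(\log n)$ entropies are needed, and taking medians makes all the estimates correct with probability $2/3$. ∎

Two cases are of interest.

- If $G$ has $T_3$ triangles, then
$$\operatorname{tr}L_0^3=\sum_v(\deg v)^3+3\sum_v(\deg v)^2-6T_3 .$$
Taking $k=3$ and $\alpha=1$ counts triangles exactly in time $\widetilde O(n\Delta+(n\Delta^2)^{2\beta})$. For $\beta<1/2$ and $\Delta=n^{\Omega(1)}$, this is polynomially faster than the $O(n\Delta^2)$ enumeration of paths of length two.
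- For even $k$ and $\Delta\le n^{2/k}$, forming $L_0^{k/2}$ gives $\operatorname{tr}L_0^k$ in time $O(n^2)$. Any $\beta<2/3$ would give error $n$ in truly subquadratic time for all large $k$. We know of no such algorithm.

These statements are reductions, not unconditional lower bounds.

## 4. Applications

Let $G$ and $G'$ be graphs on the same $n$ vertices, each scaled to have total weighted degree one, with $m$ edges between them in total. Let $\overline G$ have weights $(W+W')/2$. Their Jensen–Shannon distance, used in [2, 3, 4], is
$$\operatorname{JSdist}(G,G')=\sqrt{H(\overline G)-\tfrac12\big(H(G)+H(G')\big)} .$$
The expression under the root is nonnegative because entropy is concave.

**Corollary 1.** *For $0<\gamma\le1$, this distance can be estimated to additive error $\gamma$, with probability $2/3$, in time*
$$\widetilde O\big(m+\min\{m^{2/3}\gamma^{-4/3},\ \sqrt n\,\gamma^{-2}\}\big).$$

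*Proof.* Apply Theorem 2 to the three graphs with $\varepsilon=\gamma^2/2$ and $p=1/9$. The expression under the root is then known to within $\gamma^2$. Replace a negative estimate by zero, and use $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$. ∎

## 5. Final remarks

Local quadratic problems, followed by a short random correction, approximate the VNGE of every positively weighted graph in time (1). Three questions remain open.

1. What is the best exponent $\beta$ in a running time $\widetilde O(m+(m/\varepsilon)^\beta)$? Theorem 2 gives $2/3$, and Theorem 3 identifies obstacles to lowering it, but we have not proved optimality.
2. Can the deterministic bound $\widetilde O(m/\varepsilon)$ be improved by a power of $\varepsilon$?
3. Our analysis assumes exact arithmetic, and we report no experiments. How well does the method perform in floating point, with simpler tree samplers and solvers?
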